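# Near-Optimal Filtered Search on an Unmodified Index via Adaptive Vector Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

How many calls to an existing vector index does it take to retrieve the best document that satisfies a filter? Adding a learned filter direction to the query can do it in one call, but only when the geometry is favorable. We answer the question for corpora of $n$ unit vectors, an exact top-$k$ index and a fixed number of linear probes, with no generative assumption. Write $N\approx n/k$. We show that the cost is governed by an explicit function of the joint histogram of relevance and probe scores. If the desired document is at distance at least $\delta$ from the unwanted ones, a random walk on query vectors meets this cost up to a factor $\mathrm{poly}(\delta^{-1}\log N)$ without knowing the histogram. In dimension at least of order $\log^2N$, no algorithm does substantially better on all corpora with the same finely binned histogram. For Boolean combinations of linear constraints with a fixed margin, the worst-case cost in such dimensions is $N^{\rho+o(1)}$ for an explicit $\rho<1$. It rises to $N^{\rho/(1-\rho)+o(1)}$ if the queries are chosen in advance.

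## 1 Introduction

A shopper who asks for *rain jackets* from one particular brand wants results that are both close in meaning to the query and exactly right about the brand. A vector index handles only the first requirement. Rebuilding it for every new filter is expensive, and impossible when someone else operates it.

The paper *Filtered Semantic Search via Vector Arithmetic* (hereafter FSVA) proposes changing the query instead. It learns a direction $\nu$ for each filter with a linear probe and submits $q+\lambda\nu$ in place of the query vector $q$. Its analysis assumes that irrelevant documents are isotropic Gaussians, independent of both query and filter. This leaves out the most troublesome documents: rain jackets of the wrong brand, and socks of the right one. When the right jacket's scores lie between those of the two groups, it can be outranked for every $\lambda$. FSVA describes efficient filtering in general as an open geometric problem.

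We study that problem under FSVA's requirement that the index stay untouched, but we allow any adaptive sequence of query vectors. Throughout, embeddings have unit norm and the number of probes is fixed. Our contributions are:

1. An algorithm that needs no knowledge of the score distribution, and a lower bound showing that it is near-optimal for every score histogram (Theorem 1). The target must be separated from unwanted documents, and the lower bound needs dimension of order $\log^2N$ or more. The probes need not be accurate.

2. The exact adaptive and non-adaptive exponents, in the same dimensions, for constraints with a fixed margin (Theorem 5). The adaptive cost is always sublinear, whereas the non-adaptive cost can be superlinear. For one query and one filter we give a closed form, under two conditions on the thresholds (Corollary 6).

3. The exponent for approximate indexes, in the sublinear regime and in dimensions between $\ln^{15}N$ and $N^{o(1)}$ (Theorem 7).

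## 2 Background and Related Work

Most work on filtered search changes the index or its traversal. Examples are Filtered-DiskANN (Gollapudi et al., 2023), ACORN (Patel et al., 2024), window filters (Engels et al., 2024) and JAG (Xu et al., 2026). Post-filtering leaves the index alone, but may have to request almost the whole corpus.

Another line of work treats the index as an oracle. Har-Peled et al. (2016) use it for clustering and convex hull membership, and Zharkov et al. (2026) use it to estimate attention. Prabhu & Woodruff (2024) and Black & So (2026) reconstruct the entire point set, which necessarily takes at least $n/k$ calls. The closest result to ours is due to Bhattacharyya et al. (2023). They show that a random direction separates a unit-diameter polytope with $n$ vertices from a point at distance $\delta$ with probability $n^{-O(1/\delta^2)}$. This gives a polynomial, but in general superlinear, number of non-adaptive calls. We know of no earlier sublinear worst-case bound for filtering with an arbitrary fixed margin through one unmodified index.

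Several of our tools are classical. Comparisons of Gaussian tails determine the exponents of furthest neighbor search (Indyk, 2003) and spherical hashing (Andoni et al., 2017), where the algorithm may preprocess the data. Our walk is a Metropolis chain with a Gaussian-preserving proposal (Cotter et al., 2013), and its weights are tuned in the spirit of Wang & Landau (2001). We analyze it by the method of random paths from electrical network theory (Lyons & Peres, 2016). The lower bounds combine random coverings (Rogers, 1963) with the device of hiding a point in a spherical cap (Brieden et al., 2001; Black & So, 2026).

## 3 Method

**Problem** A corpus consists of at least $k$ and at most $n$ unit vectors in $\mathbb R^d$, with repetitions allowed. A *call* submits a vector $u$. It returns a *page* holding the $k$ documents $p$ of highest score $\langle u,p\rangle$, together with their vectors. Ties are broken by a fixed unknown order. Put $N=\max(200,\lceil n/k\rceil)$.

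The query and the filter directions span a known subspace $V$ of fixed dimension $m$, where $1\le m<d$. Write each document as $p=b_p+z_p$, with *profile* $b_p\in V$ and *residual* $z_p\in V^\perp$. The profile records the document's relevance and probe scores. The residual has length $s(b_p)$, where
$$s(b)=\sqrt{1-|b|^2}.$$
This function is concave on the unit ball, and $|s(b)-s(b')|\le\sqrt{2|b-b'|}$.

Fix a *target* document $x$ with profile $a$, and a set $S\ni x$ of *acceptable* documents. The remaining documents are *distractors*. A page is *successful* if it contains $x$ or more than $k/2$ acceptable documents. For exact filtered search, $x$ is the most relevant document satisfying the filter and $S=\{x\}$. Any $S$ of size at most $k/2$, which can absorb near-duplicates of $x$, also forces $x$ itself to be returned. For approximate search, $S$ contains all matching documents that are nearly as relevant as $x$.

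**Intuition** Suppose $a$ is an average of distractor profiles. Then no query in $V$ ranks $x$ strictly above all of those distractors. By concavity, however, the residual of $x$ is longer than theirs on average. A query with a Gaussian component $v\in V^\perp$ can exploit this. Suppose the distractors' residuals point in independent directions and are shorter by a factor $\tau$. Then $x$ reaches the page when $v$ has a component of about $\tau\sqrt{2\ln N}$ along $z_x$, which happens with probability about $N^{-\tau^2}$.

In a general corpus, distractors may be correlated with $x$, so noise that lifts $x$ lifts them too. In that case the whole page scores unusually well, and the algorithm can observe this. We therefore let $v$ perform a random walk that prefers high-scoring pages.

**Algorithm** Given $\delta\in(0,1]$, put
$$M=\lceil 100\,\delta^{-1}\ln N\rceil,\qquad h=1/M.$$
Let $G$ be an $M^{-2}$-net, of size $M^{O(m)}$, inside the ball of radius $2M^7$ in $V$. Let $\Theta$ consist of the multiples of $M^{-2}$ in $[-3M^7,3M^7]$. To *sweep* $v\in V^\perp$ is to call the index on $v+w$ for every $w\in G$.

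Each pair $(w,\theta)\in G\times\Theta$ defines a *test*. This is the set of $v$ for which every document on the page for $v+w$ scores at least $\theta$. We also include the trivial test $V^\perp$. The number $K$ of tests satisfies $M^9\le K\le M^{O(m)}$, and one sweep evaluates all of them. Each test $F$ has a weight $\omega_F\ge1$, and $W(v)$ denotes the largest weight of a test containing $v$. Let $\Gamma$ be the standard Gaussian measure on $V^\perp$.

---

**Algorithm 1** Excursion

1. Draw $v\sim\Gamma$ and sweep it.
2. Repeat the following *step*. Charge one unit to the heaviest test containing $v$, breaking ties in a fixed way. Then do one of the following:
   - With probability $1/(2W(v))$, end the excursion.
   - With probability $1/2$, draw $g\sim\Gamma$ and sweep $v'=\sqrt{1-h^2}\,v+hg$. Replace $v$ by $v'$ with probability $\min(1,W(v')/W(v))$.
   - Otherwise, do nothing.

---

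**Algorithm 2** Adaptive filtered search

1. Sweep $v=0$.
2. For each budget $\Lambda=1,2,4,\dots$, set all weights to $e^{M^2}$ and run *phases* as follows:
   - Reset all charges and run $K^2$ excursions.
   - As soon as a test has been charged $K^6\Lambda$ units, interrupt the phase, divide that test's weight by $e$, and start a new phase.
   - Move to the next budget if a phase finishes uninterrupted or a weight falls below $1$.
3. Throughout, keep the most relevant documents seen that satisfy the filter.

---

## 4 Theory

A *histogram* $H$ is a list of pairs $(b_j,N_j)$, $1\le j\le J$. Each $b_j$ lies in the unit ball of $V$, and each $N_j$ is an integer between $1$ and $N$. The distractors *fit $H$ within $\epsilon$* if they can be split into $J$ groups so that group $j$ has at most $kN_j$ members, all with profiles within $\epsilon$ of $b_j$.

Put $L_j=2\ln N_j$. For $a\in\mathrm{conv}\{b_j\}$ and $t\ge0$, define
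$$T_t(a)=\max\Big\{\sum_j\mu_j\,s(b_j)\sqrt{L_j+t}\ :\ \mu\ge0,\ \sum_j\mu_j=1,\ \sum_j\mu_jb_j=a\Big\},$$
$$Q_H(a)=\sup_{t\ge0}\ \exp\left(\frac{T_t(a)^2}{2s(a)^2}-\frac t2\right).$$
Set $Q_H(a)=1$ if $a$ is outside the convex hull or $s(a)=0$. By concavity, $T_t(a)\le s(a)\max_j\sqrt{L_j+t}$, so $1\le Q_H(a)\le N$.

As a warmup, take $m=1$, $a=0$ and two bins at $\pm\sigma$, with $0<\sigma<1$. If $N_1=N_2=N$, the supremum is at $t=0$ and $Q_H(a)=N^{1-\sigma^2}$. This agrees with the independent-residual calculation of Section 3. If $N_1=1$ and $N_2=N$, the term $t=0$ gives $N^{(1-\sigma^2)/4}$, but the supremum is $N^{(1-\sigma)/2}$. In the lower bound, $t>0$ corresponds to residuals that form a cone around a common axis. Isotropic residuals are thus not always the hardest case.

**Theorem 1.**

*(a) Suppose every distractor is at distance at least $\delta$ from $x$, and the distractors fit $H$ within $M^{-9}$. Then the expected number of calls that Algorithm 2 makes until it receives a successful page is at most*
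$$M^{O(m)}\cdot J\cdot\sup_{|a'-a|\le M^{-6}}Q_H(a').$$

*(b) Let $d\ge m+2+4\ln^2N$. For every $H$ and every profile $a$, there is a random corpus consisting of a target with profile $a$ and exactly $kN_j$ distractors with profile $b_j$ for each $j$, with the following property. Any adaptive randomized algorithm that makes $c$ calls retrieves the target with probability $O(c\ln^5N/Q_H(a))$, even if it is told $a$ and all the distractors.*

To compare the two parts, bin the distractors of any corpus on an $M^{-9}$-net and round the counts up to multiples of $k$. This gives a histogram with $J=M^{O(m)}$. Now consider all corpora with that histogram and with target profile within $M^{-6}$ of $a$. The cost of Algorithm 2 on the original corpus is within a factor $M^{O(m)}$ of the worst-case cost of any algorithm designed for that class. The factor is polylogarithmic in $N$ whenever $1/\delta$ is.

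The proof uses three lemmas, proved in Appendices A–C. Let $Z$ be the set of $v\in V^\perp$ whose sweep contains a successful page. When $s(a)>0$, put
$$y=z_x/s(a),\qquad X_r=\{v\in V^\perp:\ \langle v,y\rangle\ge r,\ |v|\le\sqrt d+3M\}.$$
The first lemma says that the walk can climb in the unknown direction $y$, provided each $X_r$ is covered by a test that is not too large.

**Lemma 2.** *Suppose the following hold for some $\Lambda_0\ge1$.*

*(i) For each $r\in\{0,h,2h,\dots,M\}$, some test $F$ has $X_r\subseteq F\cup Z$ and $\Gamma(F\setminus Z)\le\Lambda_0e^{-r^2/2}$.*

*(ii) For each $\xi\in[M,M+h]$, we have $\Pr[\xi y+g\in Z]\ge1/2$, where $g$ is standard Gaussian in $V^\perp\cap y^\perp$.*

*Then Algorithm 2 sweeps a point of $Z$ after $O(K^9\Lambda_0)$ sweeps in expectation.*

The second lemma supplies such tests, however the residuals are correlated.

**Lemma 3.** *Suppose the distractors fit $H$ within $M^{-9}$ and $s(a)\ge\delta/4$. Let $h\le r\le M$ and $0\le t\le M^2$. Suppose $T_t(a')\le(r-h)s(a')$ for all $a'\in\mathrm{conv}\{b_j\}$ within $M^{-6}$ of $a$. Then some test $F$ has $X_r\subseteq F\cup Z$ and $\Gamma(F\setminus Z)\le2Je^{-t/2}$.*

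The third provides the distractors for the lower bound.

**Lemma 4.** *Let $D\ge100$ and $N_0$ be integers with $5\ln D<2\ln N_0\le\sqrt D$. There are unit vectors $y_1,\dots,y_{N_0}\in\mathbb R^D$ such that, for every $v\in\mathbb R^D$,*
$$\max_i\langle v,y_i\rangle\ge|v|\sqrt{(2\ln N_0-5\ln D)/D}.$$

We also use the standard cap bound (Ball, 1997, Lemma 2.2). If $y$ is uniform on the unit sphere of $\mathbb R^D$, then for every $v$ and every $c\ge0$,
$$\Pr[\langle v,y\rangle>c|v|]\le e^{-Dc^2/2}.\tag{1}$$

*Proof of Theorem 1(a).* Write $s=s(a)$. A distractor $p$ at distance $\ell\ge\delta$ from $x$ satisfies $\langle x,x-p\rangle=\ell^2/2$.

If $s<\delta/4$, some $w\in G$ has $|w-x|\le\delta/4+M^{-2}\le3\delta/8$. Then $\langle w,x-p\rangle\ge\delta^2/8$ for every distractor, so the first sweep succeeds. From now on assume $s\ge\delta/4$. Let $Q$ be the supremum in the statement. We verify the hypotheses of Lemma 2 with $\Lambda_0=2eJQ$.

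For (i), note that $r^2\le(r-h)^2+2$. If $r=0$ or $(r-h)^2<2\ln Q$, the trivial test works. Otherwise put $t=(r-h)^2-2\ln Q$. For all $a'$ considered in Lemma 3, the definition of $Q$ gives
$$T_t(a')\le s(a')\sqrt{2\ln Q+t}=(r-h)s(a').$$
The lemma then yields a test with $\Gamma(F\setminus Z)\le2JQe^{-(r-h)^2/2}\le\Lambda_0e^{-r^2/2}$.

For (ii), choose $w\in G$ within $M^{-2}$ of $Ma/s$. The query $u=\xi y+g+w$ is within distance $1$ of $(M/s)x+g$. Hence
$$\langle u,x-p\rangle\ge M\ell^2/2-\ell+\langle g,x-p\rangle.\tag{2}$$
The last term is a centered Gaussian with standard deviation at most $\ell$. So $p$ scores at least as much as $x$ with probability at most $\exp(-(M\delta/2-1)^2/2)\le1/(8N)$. By Markov's inequality, with probability at least $3/4$ fewer than $k/2$ distractors do so. In that case the page is successful.

Since a sweep costs at most $K$ calls, Lemma 2 gives the bound. ∎

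*Proof of Theorem 1(b).* Let $D=\lceil4\ln^2N\rceil$. In $V^\perp$, fix a unit vector $e_0$ and a $D$-dimensional subspace $Y$ orthogonal to it. We may assume $Q_H(a)>4D^{5/2}$, since otherwise the claim is trivial. Choose $t$ attaining at least half of the supremum defining $Q_H(a)$, and let $\mu$ attain $T_t(a)$. Write $s=s(a)$ and $s_j=s(b_j)$, and put
$$t'=t+5\ln D,\qquad L_j'=\max(L_j-5\ln D,\,0),\qquad E=T_t(a)^2/s^2-t'.$$
Then $e^{E/2}\ge Q_H(a)/(2D^{5/2})$, and in particular $E>1$.

Define $\phi_j\in[0,\pi/2)$ by $\sin^2\phi_j=L'_j/(L'_j+t')$. Group $j$ consists of $k$ copies of each vector
$$b_j+s_j(\cos\phi_j\,e_0+\sin\phi_j\,y_{ji}),\qquad1\le i\le N_j.$$
The unit vectors $y_{ji}\in Y$ come from Lemma 4 if $L_j'>0$, and are arbitrary otherwise. Put
$$\chi=\sum_j\mu_js_j\cos\phi_j,\qquad A=\sum_j\mu_js_j\sin\phi_j\sqrt{L_j'},\qquad s'=\sqrt{s^2-\chi^2}.$$
The planar vector $\sum_j\mu_js_j(\cos\phi_j,\sin\phi_j)$ has length at most $\sum_j\mu_js_j\le s$. So $s'$ is well defined and $s'\ge A/\sqrt{2\ln N}$. Moreover,
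$$A+\sqrt{t'}\chi=\sum_j\mu_js_j\sqrt{L_j'+t'}\ge T_t(a)=s\sqrt{E+t'}.\tag{3}$$
Since $\chi\le s$, it follows that $A>0$ and $s'>0$. By Cauchy–Schwarz, the left side of (3) is at most $s\sqrt{A^2/s'^2+t'}$. Therefore $A^2/s'^2\ge E$.

The target is $x=a+\chi e_0+s'y$, with $y$ uniform on the unit sphere of $Y$. It loses all ties. Consider a fixed query $u$ whose component in $Y$ is $v$. Averaging the best score in each group with weights $\mu_j$ shows that some distractor scores at least
$$\langle u,a+\chi e_0\rangle+|v|A/\sqrt D.$$
That distractor has $k$ copies, so $x$ is returned only if $s'\langle v,y\rangle>|v|A/\sqrt D$. By (1), this has probability at most $e^{-E/2}$.

Finally, fix the algorithm's random choices and run it on the distractors alone. Its $c$ queries are independent of $y$. On the true corpus it makes the same queries until $x$ first appears. A union bound gives success probability at most $ce^{-E/2}\le2cD^{5/2}/Q_H(a)$. ∎

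The hard corpora need not contain arbitrarily close neighbors of $x$. The proof of (a) uses only $t\le M^2$ and profiles with $s\ge1/M$, and for these (3) gives $s'\ge M^{-3}$. We may take $\mu$ supported on $m+1$ bins and set $\phi_j=0$ on the others. By (1), every distractor is then at distance at least $M^{-3}/2$ from $x$, with probability tending to $1$ as $N\to\infty$.

## 5 Applications

**Filters with a margin** Fix disjoint nonempty compact sets $R$ and $B$ in the unit ball of $V\cong\mathbb R^m$. In the *$(R,B)$ problem*, the target has its profile in $R$, and the distractors are exactly the documents with profiles in $B$. The corpus is otherwise arbitrary. This covers any Boolean combination of thresholds on relevance and probe scores in which the target has a margin. The *cost* is the least number of calls that yields a successful page with probability at least $2/3$ on every instance.

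For $a\in\mathrm{conv}B$, let $T(a)$ be the maximum of $\sum_j\mu_js(b_j)$ over convex combinations $a=\sum_j\mu_jb_j$ of points of $B$. When $R$ meets $\mathrm{conv}B$, define
$$\rho=\max_{a\in R\cap\mathrm{conv}B}\frac{T(a)^2}{s(a)^2}.$$

**Theorem 5.** *Suppose $R$ meets $\mathrm{conv}B$. Then $\rho\le1-\mathrm{dist}(R,B)^2<1$. As $N\to\infty$ with $d\ge m+2+4\ln^2N$, the cost of the $(R,B)$ problem is $N^{\rho+o(1)}$. For non-adaptive algorithms it is $N^{\rho/(1-\rho)+o(1)}$. Both upper bounds hold for every $d>m$.*

The proof is in Appendix D.

**One query and one filter** Let $q$ and $\nu$ be linearly independent unit vectors spanning $V$. Fix thresholds $\alpha,\beta\in(-1,1)$, a relevance tolerance $\varepsilon>0$ and a probe margin $\gamma>0$. Within the unit disc, put
$$R=\{\langle q,\cdot\rangle\ge\alpha+\varepsilon\ \text{ and }\ \langle\nu,\cdot\rangle\ge\beta+\gamma\},\qquad B=\{\langle q,\cdot\rangle\le\alpha\ \text{ or }\ \langle\nu,\cdot\rangle\le\beta\}.$$
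Let $a_0\in V$ satisfy both constraints of $R$ with equality, and put
$$C=\sqrt{(1-\alpha^2)(1-\beta^2)}+\alpha\beta-\langle q,\nu\rangle.$$

**Corollary 6.** *Suppose that $C>0$, and that $a_0$ is a nonnegative combination of $q$ and $\nu$ with $|a_0|<1$. Let*
$$\Delta=\frac{2\varepsilon\gamma}{C\,(1-|a_0|^2)}.$$
*If $\Delta>1$, one call with a fixed linear combination of $q$ and $\nu$ always succeeds. If $\Delta\le1$, Theorem 5 applies with $\rho=1-\Delta$.*

The proof is in Appendix E. Thus $\Delta=1$ is the threshold for one-shot vector arithmetic. Above it one call suffices, and below it every method needs polynomially many calls in high dimension. For example, take $q\perp\nu$, $\alpha=0.4$, $\varepsilon=0.2$, $\beta=0.1$ and $\gamma=0.4$. The adaptive cost is about $N^{0.57}$, and the non-adaptive cost is about $N^{1.32}$. As the probe margin vanishes, the adaptive exponent tends to $1$.

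**Approximate indexes** An index has *error $\eta$* if its page is a fixed measurable function of $u$, and no document off the page outscores a document on it by more than $\eta|u|$. We now take the cost in the worst case over such indexes.

**Theorem 7.** *Suppose $R$ meets $\mathrm{conv}B$.*

*(a) Fix $\kappa\ge0$ such that $\tau=\max_{a\in R\cap\mathrm{conv}B}(T(a)+\kappa)/s(a)$ is less than $1$. If $\ln^{15}N\le d\le N^{o(1)}$ and $\eta=\kappa\sqrt{2\ln N/d}$, the cost is $N^{\tau^2+o(1)}$.*

*(b) For every $d>m$, $\eta>0$ and $n>2k(m+2)$, the cost is at least $\frac23e^{\eta^2(d-m)/2}$.*

The proof is in Appendix F.

**Limitations** We count calls to the index and not the work done inside it. The polylogarithmic overhead of Algorithm 2 is large, and we make no claim about practical speed. Theorem 1(a) bounds the time until a successful page appears, but the algorithm does not certify that this has happened. A stopping rule needs prior information, such as the margin in Theorem 5.

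## References

- A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA, 2017.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- C. Bhattacharyya, R. Kannan, A. Kumar. Random separating hyperplane theorem and learning polytopes. arXiv:2307.11371, 2023.
- H. Black, G. So. Learning nearest-neighbor maps from adaptive queries. arXiv:2608.07352, 2026.
- A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.
- S. Cotter, G. Roberts, A. Stuart, D. White. MCMC methods for functions. *Statistical Science*, 2013.
- J. Engels, B. Landrum, S. Yu, L. Dhulipala, J. Shun. Approximate nearest neighbor search with window filters. arXiv:2402.00943, 2024.
- FSVA. *Filtered Semantic Search via Vector Arithmetic*. Manuscript.
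- S. Gollapudi et al. Filtered-DiskANN: Graph algorithms for approximate nearest neighbor search with filters. WWW, 2023.
- S. Har-Peled, N. Kumar, D. Mount, B. Raichel. Space exploration via proximity search. *Discrete & Computational Geometry*, 2016.
- P. Indyk. Better algorithms for high-dimensional proximity problems via asymmetric embeddings. SODA, 2003.
- R. Lyons, Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
- L. Patel et al. ACORN: Performant and predicate-agnostic search over vector embeddings and structured data. arXiv:2403.04871, 2024.
- M. Prabhu, D. Woodruff. Learning multiple secrets in Mastermind. ICML, 2024.
- C. A. Rogers. Covering a sphere with spheres. *Mathematika*, 1963.
- F. Wang, D. P. Landau. Efficient, multiple-range random walk algorithm to calculate the density of states. *Physical Review Letters*, 2001.
- H. Xu et al. JAG: Joint attribute graphs for filtered nearest neighbor search. arXiv:2602.10258, 2026.
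- S. Zharkov, K. Singal, A. Padaki, A. Andoni. Attention via black-box vector search. arXiv:2610.10135, 2026.

## A Proof of Lemma 2

Fix a budget $\Lambda\ge\Lambda_0$. Call the weights *sound* if they are all at least $1$ and each test has either $\omega_F=e^{M^2}$ or $\omega_F\Gamma(F\setminus Z)>\Lambda$. The initial weights are sound.

We first study one excursion with fixed sound weights, stopped when it sweeps a point of $Z$. The values of $W$ on $Z$ then play no role, so redefine $W=e^{M^2}$ there. Soundness and (i) give
$$W\ge e^{r^2/2}\quad\text{on }X_r,\qquad r=0,h,\dots,M.\tag{4}$$
Let $f(v)$ be the probability that an excursion currently at $v$ ends without success, with $f=0$ on $Z$. An excursion succeeds with probability $\psi=\int(1-f)\,d\Gamma$.

**Charges** On $\Omega=V^\perp\setminus Z$, let $P$ be the transition kernel of one step, killed when the excursion ends or succeeds. The proposal is reversible for $\Gamma$, so $P$ is self-adjoint for the finite measure $d\pi=W\,d\Gamma$. Also $f=\sum_{i\ge0}P^i\big(1/(2W)\big)$ on $\Omega$. The expected number of steps taken from a set $A\subseteq\Omega$ is therefore
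$$\Big\langle\frac1W,\ \sum_iP^i\mathbf 1_A\Big\rangle_\pi=\langle2f,\mathbf 1_A\rangle_\pi\le2\pi(A).$$
Where $F$ is the test being charged, $W=\omega_F$. So the expected charge to $F$ is at most $2\omega_F\Gamma(F\setminus Z)$.

**Success probability** Let $v'$ be the proposal from $v$. For $v\in\Omega$, conditioning on the first step and multiplying by $2W(v)$ gives
$$1-f(v)=\mathbb E_{v'}\big[\min(W(v),W(v'))\,(f(v)-f(v'))\big].$$
Multiply by $f(v)$, which vanishes on $Z$, and average over $v\sim\Gamma$. The pair $(v,v')$ is exchangeable, so
$$\mathbb E\big[\min(W(v),W(v'))\,(f(v)-f(v'))^2\big]=2\int f(1-f)\,d\Gamma\le2\psi.\tag{5}$$

We apply (5) along a random path $v_i=\xi_iy+g_i$, for $0\le i\le M^2$. Put $r_i=ih$, and let the $\xi_i$ be independent and uniform on $[r_i,r_i+h]$. Independently, let $(g_i)$ be the stationary chain on $V^\perp\cap y^\perp$ given by $g_{i+1}=\sqrt{1-h^2}\,g_i+h\tilde g_i$, where the $\tilde g_i$ are fresh standard Gaussians.

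For $i<M^2$, compare the law of $(v_i,v_{i+1})$ with that of $(v,v')$. On its support, the density of the first with respect to the second is
$$2\pi M\,e^{\xi_i^2/2+\zeta^2/2},\qquad\text{where }\zeta=\big(\xi_{i+1}-\sqrt{1-h^2}\,\xi_i\big)/h.$$
Here $\xi_i^2\le r_i^2+2$ and $0\le\zeta\le3$, so the density is at most $1600Me^{r_i^2/2}$.

By Gaussian concentration, $|g_i|\le\sqrt d+M$ except with probability $e^{-M^2/2}$. So both endpoints lie in $X_{r_i}$ except with probability $2e^{-M^2/2}$. Combining this with (4) and (5),
$$\mathbb E\big(f(v_i)-f(v_{i+1})\big)^2\le3200M\psi+2e^{-M^2/2}.$$

The law of $v_0$ has density at most $3M$ with respect to $\Gamma$, so $\mathbb Ef(v_0)\ge1-3M\psi$. By (ii), $\mathbb Ef(v_{M^2})\le1/2$. Summing the increments and applying Cauchy–Schwarz to each gives
$$\tfrac12\le3M\psi+M^2\sqrt{3200M\psi+2e^{-M^2/2}}.$$
Since $M\ge500$, this forces $\psi\ge M^{-9}\ge1/K$.

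**Phases** Consider a phase that starts with sound weights. It finishes all its excursions without success with probability at most $(1-1/K)^{K^2}\le e^{-K}$. By Markov's inequality, the probability that it is interrupted, before a success, by a test with $\omega_F\Gamma(F\setminus Z)\le e\Lambda$ is at most
$$K\cdot\frac{K^2\cdot2e\Lambda}{K^6\Lambda}=\frac{2e}{K^3}.$$
Every other interruption leaves the weights sound. A budget has at most $KM^2+1\le K^2$ phases. So each budget $\Lambda\ge\Lambda_0$ fails with probability at most $K^2(e^{-K}+2e/K^3)\le1/4$, independently of earlier budgets.

For any budget $\Lambda$, a phase has at most $K^7\Lambda$ steps, so the budget uses at most $2K^9\Lambda$ sweeps. Summing over the doubling budgets gives $O(K^9\Lambda_0)$ sweeps in expectation. ∎

## B Proof of Lemma 3

Write $s=s(a)$ and $c_j=s(b_j)\sqrt{L_j+t}$, and note that $\sqrt{L_j+t}\le2M$. By the minimax theorem, with $\mu$ ranging over probability vectors,
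$$\min_{w\in V,\ |w|\le2M^7}\ \max_j\big(c_j+\langle w,b_j-a\rangle\big)=\max_\mu\Big(\sum_j\mu_jc_j-2M^7\Big|\sum_j\mu_jb_j-a\Big|\Big).$$
Put $a'=\sum_j\mu_jb_j$. If $|a'-a|>M^{-6}$, the expression on the right is negative. Otherwise it is at most $(r-h)s(a')\le(r-h)s+2M^{-2}$.

Round a minimizing $w$ to $G$. This adds at most $2M^{-2}$ to each term on the left. Replacing $b_j$ by the profile of a distractor $p$ in group $j$ adds at most $2M^{-2}+2M\sqrt{2M^{-9}}\le3M^{-2}$. Hence
$$s(b_p)\sqrt{L_j+t}+\langle w,b_p-a\rangle\le(r-h)s+7M^{-2}.$$
Let $\theta$ be the largest element of $\Theta$ not exceeding $\langle w,a\rangle+rs$. Since $hs\ge25M^{-2}$,
$$\theta-\langle w,b_p\rangle>s(b_p)\sqrt{L_j+t}.\tag{6}$$

Let $F$ be the test $(w,\theta)$. If $v\in X_r\setminus Z$, then $x$ scores at least $\theta$ on $v+w$ but is not on the page. Every document on the page therefore scores at least $\theta$, and $v\in F$.

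For $v\sim\Gamma$, inequality (6) shows that a distractor in group $j$ scores at least $\theta$ with probability at most $e^{-t/2}/N_j$. The expected number of such distractors is thus at most $kJe^{-t/2}$. If $v\in F\setminus Z$, there are at least $k/2$ of them. Markov's inequality gives $\Gamma(F\setminus Z)\le2Je^{-t/2}$. ∎

## C Proof of Lemma 4

Put $L=2\ln N_0$, $c_0=\sqrt{(L-5\ln D)/D}$ and $c=c_0+1/D$. Then $c\le1/2$, $Dc^2\le L-5\ln D+1$ and $Dc^4\le1$.

A spherical cap has at least the area of its base disc. So the cap $\{y:\langle v,y\rangle\ge c\}$ around a unit vector $v$ has normalized measure at least
$$\frac{(1-c^2)^{(D-1)/2}}{\sqrt{2\pi D}}\ge\frac{e^{-D(c^2+c^4)/2}}{\sqrt{2\pi D}}\ge\frac{D^2}{7N_0}.$$
Take a $(1/D)$-net of the sphere with at most $(3D)^D$ points, and draw the $y_i$ independently and uniformly. The probability that some cap around a net point contains no $y_i$ is at most $(3D)^De^{-D^2/7}<1$. For a choice that meets all these caps, every unit vector $v$ has $\max_i\langle v,y_i\rangle\ge c-1/D=c_0$. ∎

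## D Proof of Theorem 5

The function $T$ is the upper boundary of the compact set $\mathrm{conv}\{(b,s(b)):b\in B\}$. It is therefore upper semicontinuous, and by Carathéodory's theorem each value is attained with $m+2$ points. For $a\in R\cap\mathrm{conv}B$, an optimal combination gives
$$T(a)^2\le\sum_j\mu_js(b_j)^2=s(a)^2-\sum_j\mu_j|b_j-a|^2\le s(a)^2-\mathrm{dist}(R,B)^2.$$
So $s(a)>0$, the maximum defining $\rho$ exists, and $\rho\le1-\mathrm{dist}(R,B)^2$. Put $L=2\ln N$.

**Upper bounds** Take $\delta=\min(1,\mathrm{dist}(R,B))$. Let $H$ consist of an $M^{-9}$-net inside $B$, with every $N_j=N$ and $J=M^{O(m)}$. The distractors always fit $H$.

Fix $\rho'\in(\rho,1)$. By semicontinuity and compactness, for large $N$ all $a'\in\mathrm{conv}\{b_j\}$ within $M^{-6}$ of $R$ satisfy
$$T_t(a')\le T(a')\sqrt{L+t}\le s(a')\sqrt{\rho'(L+t)}\qquad\text{for all }t\ge0.\tag{7}$$
Hence $Q_H(a')\le N^{\rho'}$. Theorem 1(a) and Markov's inequality give the adaptive bound on letting $\rho'\downarrow\rho$.

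The non-adaptive algorithm sweeps $0$ and then independent samples from $\Gamma$. The first sweep handles $s(a)<\delta/4$. Otherwise, fix $\rho''\in(\rho',1)$ and put
$$t=\frac{\rho''L}{1-\rho''},\qquad r=h+\sqrt{\rho'(L+t)}.$$
Then $r^2=(\rho'/\rho''+o(1))\,t$. For large $N$, (7) and Lemma 3 give
$$\Gamma(Z)\ge\Gamma(X_r)-2Je^{-t/2}=e^{-(1+o(1))r^2/2}-2Je^{-t/2}\ge e^{-t/2}.$$
So $O(N^{\rho''/(1-\rho'')})$ sweeps suffice. Let $\rho',\rho''\downarrow\rho$.

**Lower bounds** We may assume $\rho>0$. Let $a=\sum_{j\le m+2}\mu_jb_j$ attain both $\rho$ and $T(a)$, and put $N_0=\lfloor(n-1)/(k(m+2))\rfloor$. For the histogram with these $b_j$ and all $N_j=N_0$, the term $t=0$ shows that $Q_H(a)\ge N_0^\rho$. Theorem 1(b) gives the adaptive bound.

For the non-adaptive bound, let $D=\lceil4\ln^2N\rceil$. Draw $y$ uniformly from the unit sphere of a fixed $(D+1)$-dimensional subspace $Y\subseteq V^\perp$. Place a copy $y_1,\dots,y_{N_0}$ of the configuration from Lemma 4 in $Y\cap y^\perp$. Its constant $c_0=\sqrt{(2\ln N_0-5\ln D)/D}$ satisfies $c_0\to0$ and $Dc_0^2=(1-o(1))L$. The target is $a+s(a)y$, and it loses ties. The distractors are $k$ copies of each vector
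$$b_j+s(b_j)\big(\sqrt\rho\,y+\sqrt{1-\rho}\,y_i\big).$$

Consider a query chosen in advance. If it has no component in $Y$, it does not return the target. Otherwise, scale it so that this component is a unit vector $v$, and put $\zeta=\langle v,y\rangle$. Averaging with weights $\mu_j$ and using $T(a)=\sqrt\rho\,s(a)$, we see that the target is returned only if
$$\zeta>\rho\zeta+\sqrt{\rho(1-\rho)}\,c_0\sqrt{1-\zeta^2}.$$
This requires $\zeta>(1-o(1))\,c_0\sqrt{\rho/(1-\rho)}$. By (1), the probability is at most $N^{-\rho/(1-\rho)+o(1)}$. A union bound over the queries completes the proof. ∎

## E Proof of Corollary 6

For $a\in R$, put
$$\Phi(a)=s(a)^2-\frac2C\big(\langle q,a\rangle-\alpha\big)\big(\langle\nu,a\rangle-\beta\big).$$
We claim that $a\in\mathrm{conv}B$ if and only if $\Phi(a)\ge0$, and that in this case $T(a)^2=\Phi(a)$.

On $\mathbb R\times V$, use the Lorentz form $[(t,b),(t',b')]=tt'-\langle b,b'\rangle$. On the cone $\mathcal C=\{t\ge|b|\}$, write $\|X\|=\sqrt{[X,X]}$. This function is superadditive, and $[X,Y]\ge\|X\|\|Y\|$ for $X,Y\in\mathcal C$. Define
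$$U_1=-\frac{(\alpha,q)}{\sqrt{1-\alpha^2}},\qquad U_2=-\frac{(\beta,\nu)}{\sqrt{1-\beta^2}},\qquad U=U_1-U_2,\qquad c=\frac C{\sqrt{(1-\alpha^2)(1-\beta^2)}}.$$
Then $[U_1,U]=-c$, $[U_2,U]=c$ and $[U,U]=-2c$. A profile $b$ lies in $B$ exactly when $[U_i,(1,b)]\le0$ for some $i$. With $X=(1,a)$ and $f_i=[U_i,X]>0$, we have $\Phi(a)=[X,X]-2f_1f_2/c$.

Suppose $a=\sum_j\mu_jb_j$ with all $b_j\in B$. Group the vectors $\mu_j(1,b_j)$ so that $X=Y_1+Y_2$, with $Y_i\in\mathcal C$ and $[U_i,Y_i]\le0$. Then $[U,Y_1]\le-f_2$ and $[U,Y_2]\ge f_1$. Because $[U,U]<0$, the reflection $Y\mapsto Y+[U,Y]U/c$ preserves both the form and $\mathcal C$. Applying it to $Y_1$ gives
$$\|Y_1\|\|Y_2\|\le[Y_1,Y_2]+[U,Y_1][U,Y_2]/c\le[Y_1,Y_2]-f_1f_2/c.$$
Therefore $\big(\sum_j\mu_js(b_j)\big)^2\le(\|Y_1\|+\|Y_2\|)^2\le\Phi(a)$.

Conversely, suppose $\Phi(a)\ge0$. Put $X_1=X+f_1U/c$ and $X_2=X-f_2U/c$. Expanding gives $[U_i,X_i]=0$ and $[X_i,X_i]=\Phi(a)$. The quadratic form is concave along the segment from $X_1$ to $X_2$, and hence nonnegative on it. The segment avoids the origin, because $[U_1+U_2,\cdot]=f_1+f_2>0$ along it. It also contains $X$, so it lies in $\mathcal C$. Rescaling $X_1$ and $X_2$ to have first coordinate $1$ expresses $a$ as a convex combination of two points of $B$ with $\sum_j\mu_js(b_j)=\sqrt{\Phi(a)}$. This proves the claim.

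Since $a_0$ is a nonnegative combination of $q$ and $\nu$, every $a\in R$ has $\langle a_0,a\rangle\ge|a_0|^2$, and so $s(a)\le s(a_0)$. If $\Delta\le1$, the maximum of $\Phi/s^2$ over $R\cap\mathrm{conv}B$ is therefore attained at $a_0$, where it equals $1-\Delta$.

If $\Delta>1$, then $\Phi<0$ on $R$, so the compact convex sets $R$ and $\mathrm{conv}B$ are disjoint. A vector in $V$ that strictly separates them ranks the target above every distractor, and its page is successful. ∎

## F Proof of Theorem 7

**Upper bound in (a)** Use $\delta$, $H$ and $L$ as in the upper bounds of Appendix D, so that $M=O(L)$. For $|v|\le\sqrt d+3M$ and $w\in G$, the error on the query $v+w$ is at most
$$\eta'=\eta(\sqrt d+3M^7)=(\kappa+o(1))\sqrt L.$$
Lemma 2 makes no use of exactness.

In the proof of Lemma 3, replace $c_j$ by $c_j+\eta'$, which is still at most $2M$ for large $N$. Take $\theta$ to be the largest element of $\Theta$ not exceeding $\langle w,a\rangle+rs-\eta'$. Then (6) is unchanged. On $X_r$ the target scores at least $\theta+\eta'$, so $X_r\subseteq F\cup Z$ still holds. The lemma therefore remains valid under the hypothesis $T_t(a')+\eta'\le(r-h)s(a')$.

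Fix $\tau'\in(\tau,1)$. For large $N$, semicontinuity gives $T(a')+\eta'/\sqrt L\le\tau's(a')$ for all $a'\in\mathrm{conv}B$ within $M^{-6}$ of $R$. Hence
$$T_t(a')+\eta'\le\tau's(a')\sqrt{L+t}\le s(a')\sqrt{\tau'^2L+t}.$$
Condition (i) of Lemma 2 now follows as in Theorem 1(a), with $Q=N^{\tau'^2}$.

For (ii), count the distractors whose score is at least that of $x$ minus $\eta'$. Since $\delta$ is fixed and $\eta'=O(\sqrt L)$, inequality (2) still bounds each probability by $1/(8N)$. The norm bound on $v$ fails with probability at most $e^{-M^2/2}$. So the success probability is at least $3/4-o(1)$.

Finally, when $s(a)<\delta/4$, the gap $\delta^2/8$ in the first sweep exceeds the error, which is at most $2\eta$. Letting $\tau'\downarrow\tau$ proves the upper bound.

**Lower bounds** Let $a=\sum_{j\le m+2}\mu_jb_j$ attain $\tau$ and $T(a)$. Apply Lemma 4 in $V^\perp$, with $D=d-m$ and with $N_0$ as in Appendix D. Because $\ln D=o(L)$, its constant satisfies $Dc_0^2=(1-o(1))L$. The distractors are $k$ copies of each $b_j+s(b_j)y_i$. The target is $a+s(a)y$, with $y$ uniform on the unit sphere of $V^\perp$.

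The index returns the top $k$ distractors, unless the target beats the best of them by more than $\eta|u|$. In that case it answers exactly. This index has error $\eta$. A fixed query with component $v$ in $V^\perp$ returns the target only if
$$s(a)\langle v,y\rangle>|v|\,\big(T(a)c_0+\eta\big).$$
By (1), the probability is at most $N^{-\tau^2+o(1)}$. The last paragraph of the proof of Theorem 1(b) extends this to adaptive algorithms, which completes (a).

For (b), use the same construction for any $a\in R\cap\mathrm{conv}B$, with two antipodal vectors in place of the $y_i$. Then $c_0=0$, and each query returns the target with probability at most $e^{-\eta^2(d-m)/2}$. ∎
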